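# Near-Optimal Cooperative Learning under Every Model of Asynchrony and Message Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ agents that looks for the hypothesis best fitting its combined observations, while wake-ups, delays and losses are chosen in the worst case, possibly in response to the data. For every set of admissible schedules, we determine the best finite-time accuracy within a factor of order $\sqrt{\log(nJ)}$, where $J$ is the number of dyadic scales spanned by the sample counts. The answer is the value of a convex program. It is attained by a geometric pooling rule that rolls some agents back to older likelihoods, and the converse covers all rules. For link failures on an undirected graph, we reduce the answer to a packing number, up to logarithmic factors. The result is not network-independent. On a $d$-dimensional grid, $d\ge2$, failures that can cut off $s$ agents cause an error that grows like $s^{1-1/d}$ until it saturates, against $s^{1/2}$ when failures ignore the data.

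## I. Introduction

In non-Bayesian learning, agents combine private likelihoods with the beliefs of their neighbors [2]. Geometric pooling gives exponential concentration of beliefs on fixed and time-varying graphs [3], [4], and limits valid for all decentralized strategies have recently been studied [5]. Mojica-Nava, Yanguas-Rojas and Uribe [1] brought this approach to the network model of Spiridonoff, Olshevsky and Paschalidis [6], in which agents sleep and messages are delayed or lost. They allow misspecified likelihoods and aim at a rate that does not depend on the network. They leave open a finite-time analysis and the case of a continuum of hypotheses.

The network assumption of [1], [6] is a constraint on executions. It does not say that failures are independent of the observations, and independence can fail when sensors sleep or packets are dropped according to what was measured. Existing guarantees lie at two extremes. The bound of [6] treats every agent as being as slow as the assumption permits. The optimal bounds of Tyurin and Richtárik [7] and Tyurin [8] exploit fast agents through the harmonic mean of the sample counts, but they require speeds independent of the samples. This leaves a basic question: *given any description of what the network may do, how accurately can it learn, and with which rule?*

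The statistical literature treats related cases. Adaptive sampling biases sample means [9] and worsens worst-case rates in linear models [10]. Affine estimators of a linear functional are nearly minimax over a convex parameter set [11]. For a union of convex sets, the general bounds lose a factor that grows with the logarithm of the number of pieces [12], and a network model can have exponentially many pieces. Sharper answers are known for particular structures, such as sparse vectors [13] and various combinatorial families in detection [14]. To our knowledge, no result covers an arbitrary family of schedules.

*This paper makes three contributions:*

- We characterize the optimal accuracy for every network model within a factor of order $\sqrt{\log(nJ)}$, jointly in the number of hypotheses and the confidence level. The guarantee is non-asymptotic and extends to a continuum of hypotheses.
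- We show that the logarithmic factor in this characterization is nearly sharp. We also prove a converse for schedulers that only choose wake-ups from past observations.
- We compute the answer, up to logarithmic factors, for link failures on every undirected graph.

The main tool is a dichotomy for nonnegative signals (Lemma 3). Either some mixture of the signals is hard to detect, or a small dictionary of linear tests detects them all. Its form resembles the fractional expectation-threshold theorem [15], and its proof was suggested by the sifting argument of Kelley and Meka [16]. We also use Ingster's second-moment method [17] and the planting trick [18].

Section II gives the model, the algorithm and the main results. Section III proves them. Section IV treats link failures on given topologies, and Section V concludes.

**Notation:** Logarithms are natural unless marked. The norm $\|\cdot\|$ is Euclidean for vectors, arrays and tensors. The letter $G$ denotes a standard Gaussian array of the appropriate size. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

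## II. Cooperative Learning: Problem, Network Models, and Results

### A. Problem Statement

Let $V=\{1,\dots,n\}$, with $n\ge2$. The $s$-th observation made by agent $i$ is $X^i_s\sim P^i$. All observations are independent, and the laws $P^i$ are unknown. Agent $i$ has likelihoods $P^i_\theta$ indexed by a common set $\Theta$ of $m\ge2$ hypotheses. As in [1], the goal is to minimize
$$F(\theta)=\sum_{i\in V}D_{KL}(P^i\|P^i_\theta).$$
We take $F$ to be finite and write $\theta^*$ for a minimizer. The model may be misspecified.

**Assumption 1.** $|\log (P^i_\theta(x)/P^i_{\theta'}(x))|\le B$ for all $i,x,\theta,\theta'$.

The condition $P^i_\theta\ge\beta$ of [1] implies this with $B=\log(1/\beta)$.

**Remark 1.** Unequal activity matters even for a fixed schedule. Take two agents, $x\in\{\pm1\}$ and $P^i_\pm(x)=(1\pm x/2)/2$. Agent 1 has mean $0.2$ and wakes at every step. Agent 2 has mean $-0.3$ and wakes at every second step. Then $\theta^*=-$.

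Algorithm 1 of [1] conserves the sum of the weighted log-ratios $y_i\log(\mu_i^+/\mu_i^-)$ held at nodes and in transit, except that each wake-up adds $X\log3$. This sum tends to $+\infty$, since $0.2-0.3/2>0$. If both beliefs concentrated on $\theta^*$, the sum would eventually be negative. Thus Theorem 1 of [1] needs a further hypothesis, such as equal activation rates. The same effect is known in asynchronous optimization [19]. We use no result of [1].

### B. Network Model

Fix a horizon $k$ and a nonempty set $O\subseteq V$ of agents that must decide at time $k$. A *schedule* specifies when each agent observes and transmits, which transmissions are delivered, and when they are processed. A *network model* is any nonempty set $\mathcal S$ of schedules.

The *view* of an agent $o\in O$ is the vector $N=(N_i)_{i\in V}$, where $N_i$ counts the observations of $i$ that can reach $o$ by time $k$ along a chain of delivered messages. Under any rule, the output of $o$ depends only on the schedule, the observations $X^i_s$ with $s\le N_i$, and the rule's own randomness.

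Let $\mathcal N$ be the set of views that occur in $\mathcal S$. Let the integers $T_0\ge1$ and $T_1$ bound their entries from below and above.

A *scheduler* is a randomized map from the instance and the observations to $\mathcal S$. It cannot alter or skip an observation. Fix $\delta\in(0,1/8]$ and put
$$u=\log(m/\delta).$$

**Definition 1.** The *optimal accuracy* $\mathcal R(\mathcal S)$ is the infimum of the numbers $\varepsilon$ for which some rule has the following property. For every instance satisfying Assumption 1 and every scheduler, with probability at least $1-\delta$, all $o\in O$ output a hypothesis with $F(\hat\theta_o)-F(\theta^*)\le\varepsilon$.

Rules may use unlimited messages, memory and computation. They may know $\mathcal S$, all the likelihoods and the realized schedule.

### C. Learning Algorithm and Main Results

Put $J=1+\lfloor\log_2(T_1/T_0)\rfloor$ and $t_j=2^jT_0$ for $0\le j<J$. The *level* of agent $i$ in a view $N$ is $j_i(N)=\max\{j:t_j\le N_i\}$.

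A *weighting* assigns to each view $N$ and agent $i$ a probability vector $(\lambda^N_{ij})_j$ supported on $j\le j_i(N)$. It gives the observation $X^i_s$ the weight
$$w^N_{is}=\sum_j\lambda^N_{ij}\,\frac{\mathbf 1\{s\le t_j\}}{t_j}.$$
Thus $\sum_s w^N_{is}=1$, and only visible observations receive weight. Define
$$\Psi_u(\mathcal N)=\min_{\lambda}\Big\{\mathbb E\max_{N\in\mathcal N}\langle w^N,G\rangle+\sqrt u\,\max_{N\in\mathcal N}\|w^N\|\Big\}.\tag{1}$$
This is a finite-dimensional convex program. The second term is the ordinary sampling error. The first measures the bias that a scheduler can create by choosing the view. Rolling a fast agent back to an older checkpoint adds variance, but it can reduce this bias by making the weights depend less on the view.

**Algorithm 1: Roll-Back Cooperative Learning** (at node $i$, with $\lambda$ optimal in (1))

1. Start with an empty table.
2. After observation number $t_j$, store the checkpoint $\phi_{ij}^\theta=\prod_{s\le t_j}P^i_\theta(X^i_s)$, $\theta\in\Theta$, under the label $(i,j)$.
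3. At each transmission, broadcast the table. At each reception, add the missing entries.
4. At time $k$, if $i\in O$, read the levels of all agents from the table and pick any $N\in\mathcal N$ with these levels. Set
$$\mu_i^\theta(k)\ \propto\ \prod_{l\in V}\ \prod_{j\le j_l(N)}\big(\phi_{lj}^\theta\big)^{k\lambda^N_{lj}/(nt_j)},$$
and output a hypothesis of largest belief.

**Theorem 1 (Main Result).** *Let Assumption 1 hold and let $\mathcal S$ be any network model.*

*(a) With probability at least $1-\delta$, simultaneously for all schedules in $\mathcal S$, all $o\in O$ and all $\theta\in\Theta$, Algorithm 1 satisfies*
$$\frac1k\log\frac{\mu_o^\theta(k)}{\mu_o^{\theta^*}(k)}\le-\frac1n\big(F(\theta)-F(\theta^*)\big)+\frac{3B}{n}\Psi_u(\mathcal N).\tag{2}$$

*(b) If $T_0\ge u$, then*
$$\frac{B\,\Psi_u(\mathcal N)}{640\sqrt{\log(2nJ)}}\ \le\ \mathcal R(\mathcal S)\ \le\ 3B\,\Psi_u(\mathcal N).$$

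Geometric pooling is therefore nearly optimal among all rules, whatever the network is allowed to do.

The two extremes of Section I are special cases. For a single view, $\Psi_u\asymp(u\sum_i1/N_i)^{1/2}$, which is the harmonic-mean rate. In any model, rolling every agent back to level $0$ makes the first term of (1) vanish, so
$$\Psi_u(\mathcal N)\le\sqrt{nu/T_0}.\tag{3}$$
In the model of [1], agents wake at least every $L_u$ steps and information crosses a link within $L_s$ steps. One may then take $T_0=\lfloor(k-nL_s)/L_u\rfloor$ once this is positive, and (2)–(3) give a finite-time form of the rate sought there.

**Corollary 1 (Continuum of hypotheses).** *Let $\Theta$ be arbitrary, with $F$ attaining its minimum. Let $M(\eta)$ be its covering number for the distance $B^{-1}\sup_{i,x}|\log(P^i_\theta(x)/P^i_{\theta'}(x))|$, and suppose that*
$$H=\sum_{a\ge1}2^{-a}\sqrt{\log M(2^{-a})}<\infty.$$
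*Then Theorem 1(a) holds with $\sqrt u=H+\sqrt{\log(4/\delta)}$ and with $6B$ in place of $3B$.*

For a bounded Lipschitz family with $d$ parameters, $H=O(\sqrt d)$.

The scheduler of Definition 1 may inspect observations that never arrive. The next result shows that the difficulty remains with perfect communication and no foresight.

**Theorem 2.** *Let $\mathcal N$ be any nonempty set of count vectors with $u\le T_0\le T_1\le k$, and let $L_u\ge nuk/T_0$ be an integer. Agents observe once per wake-up, and a fusion center sees every observation immediately. Restrict the scheduler as follows:*

- *it chooses each wake-up from the instance and earlier observations only;*
- *it wakes every agent at least every $L_u$ steps;*
- *the counts at time $k$ dominate some member of $\mathcal N$ entrywise.*

*Then the optimal accuracy of the center lies between $B\Psi_u(\mathcal N)/(640J\sqrt{\log(2nJ)})$ and $3B\Psi_u(\mathcal N)$.*

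If all counts and $k$ are multiplied by a common factor, then $\Psi_u$ and the harmonic-mean rate shrink equally, while $J$ and the condition on $L_u$ are unchanged. A gap between the two rates is therefore not a transient.

**Proposition 1.** *For $m=2$, $\delta=1/8$ and infinitely many $n$, there is a model with $T_0\ge u$ and $J=O(\log n)$ such that*
$$\mathcal R(\mathcal S)=O\Big(B\,\Psi_u(\mathcal N)\sqrt{\log\log n/\log n}\Big).$$

So the logarithmic factor in Theorem 1(b) is sharp up to $\sqrt{\log\log n}$.

## III. Finite-Time Optimality Analysis

We first prove the guarantees for Algorithm 1. For the converse, we show that a random signal with small overlaps defeats every rule. We then show that, if no such signal exists, a good weighting can be constructed.

### A. Concentration of Beliefs

For a given weighting, write $W=\mathbb E\max_N\langle w^N,G\rangle$ and $\sigma=\max_N\|w^N\|$.

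**Lemma 1.** *Let $Y=(Y_{is})$ have independent entries in $[-b,b]$, and let $x>0$. With probability at least $1-e^{-x}$,*
$$\max_N\langle w^N,Y-\mathbb EY\rangle\le3b(W+\sigma\sqrt x).$$

*Proof.* Call the left side $Z$. A centered variable in $[-2b,2b]$ is dominated in convex order by $2b$ times a random sign. A random sign is dominated by $\sqrt{\pi/2}$ times a standard Gaussian, as one sees by conditioning the Gaussian on its sign. Replacing the entries one at a time gives $\mathbb EZ\le\sqrt{2\pi}\,bW$.

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ [20, Theorem 6.10]. After rescaling, $Z\le\mathbb EZ+2b\sigma\sqrt{2x}$ with probability at least $1-e^{-x}$. ∎

*Proof of Theorem 1(a).* Let $Y_{is}(\theta)=\log(P^i_\theta(X^i_s)/P^i_{\theta^*}(X^i_s))$. For the view $N$ picked in Step 4,
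$$\frac nk\log\frac{\mu_o^\theta(k)}{\mu_o^{\theta^*}(k)}=\langle w^N,Y(\theta)\rangle=F(\theta^*)-F(\theta)+\langle w^N,Y(\theta)-\mathbb EY(\theta)\rangle,$$
because the weights of each agent sum to one. Apply Lemma 1 with $b=B$ and $x=u$ to each of the $m$ hypotheses. ∎

The left side of (2) is nonnegative at $\theta=\hat\theta_o$. Hence $\mathcal R(\mathcal S)\le3B\Psi_u$ for every $T_0\ge1$. The upper bound in Theorem 2 also follows, since the center can use the weights of any dominated view.

*Proof of Corollary 1.* Let $\Theta_0=\{\theta^*\}$, and let $\Theta_a$ be a smallest $2^{-a}$-net for $a\ge1$. Link each $\theta\in\Theta_a$ to a point $\theta'\in\Theta_{a-1}$ within distance $2^{1-a}$. Apply Lemma 1 to $Y(\theta)-Y(\theta')$, with $b=2^{1-a}B$ and $x_a=\log(2^aM(2^{-a})/\delta)$. All these bounds hold together with probability at least $1-\delta$. Their sum along any chain is at most
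$$6B\sum_{a\ge1}2^{-a}(W+\sigma\sqrt{x_a})\le6B\Big(W+\sigma H+\sigma\sqrt{\log(4/\delta)}\Big),$$
by subadditivity and concavity of the square root. Continuity extends the bound from the nets to $\Theta$. ∎

### B. Imitating a Signal through the Schedule

A *signal* is a pair $(N,\Delta)\in\mathcal N\times[0,1/2]^n$. Its *mass* is $\sum_i\Delta_i$.

**Lemma 2.** *Suppose a distribution $\nu$ on signals of mass $\psi>0$ satisfies, for two independent draws,*
$$\mathbb E\exp\Big(\sum_i\Delta_i\Delta_i'\min(N_i,N_i')\Big)\le e^{u/4}.\tag{4}$$
*Then $\mathcal R(\mathcal S)\ge B\psi/4$.*

*Proof.* Take $\Theta=\{1,\dots,m\}$, observations $x\in\{\pm1\}^m$, and $P^i_\theta(x)\propto e^{Bx(\theta)/2}$. Assumption 1 holds, and
$$F(\theta)=\text{const}-\frac B2\sum_i\mathbb EX^i_1(\theta).$$
In all instances below, the coordinates of an observation are independent and coordinate $m$ has mean $\psi/(2n)$.

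- In the *null* instance, all other coordinates have mean zero. Every $\theta\ne m$ then has excess $B\psi/4$.
- In the instance $(c,\Delta)$, where $c<m$, coordinate $c$ of agent $i$ has mean $\Delta_i$ instead. Now $\theta=m$ has excess $B\psi/4$.

For each view $N$, fix a schedule and a deciding agent that realize it. Let $A$ be the event that this agent's output differs from $m$. Let $\pi$ be the law of $(c,N,\Delta)$, with $c$ uniform on $\{1,\dots,m-1\}$ and independent of $(N,\Delta)\sim\nu$. Put
$$\Lambda=\prod_i\prod_{s\le N_i}\big(1+\Delta_iX^i_s(c)\big),\qquad\bar\Lambda=\int\Lambda\,d\pi.$$

Consider two experiments. Under $Q_1$, draw $(c,N,\Delta)\sim\pi$, and run the instance $(c,\Delta)$ with the schedule for $N$. Under $Q_0$, the instance is null. The scheduler inspects the data, draws $(c,N,\Delta)$ with density $\Lambda/\bar\Lambda$ relative to $\pi$, and plays the schedule for $N$.

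Given $N$, the event $A$ involves only the visible observations and the rule's randomness. The likelihood ratio of the visible observations is $\Lambda$. Writing $\mathbb E_0$ for expectation over null data and that randomness,
$$Q_1(A)=\int\mathbb E_0[\Lambda\mathbf 1_A]\,d\pi=\mathbb E_{Q_0}[\bar\Lambda\mathbf 1_A]\le\big(Q_0(A)\,\mathbb E_0\bar\Lambda^2\big)^{1/2}.\tag{5}$$
For two triples, $\mathbb E_0[\Lambda\Lambda']$ equals $1$ if $c\ne c'$, and equals $\prod_i(1+\Delta_i\Delta_i')^{\min(N_i,N_i')}$ if $c=c'$. By (4), $\mathbb E_0\bar\Lambda^2\le1+e^{u/4}/(m-1)$.

A rule with accuracy below $B\psi/4$ has $Q_0(A)\le\delta$ and $Q_1(A)\ge1-\delta$. Since $\delta/(m-1)\le2e^{-u}$ and $e^u\ge16$, this would give
$$\frac{49}{64}\le(1-\delta)^2\le\delta+2e^{-3u/4}\le\frac38,\tag{6}$$
a contradiction. ∎

### C. A Dichotomy for Nonnegative Signals

A *dictionary* in $\mathbb R^D$ is a sequence $(\mathcal V_p)_{p\ge1}$ of finite sets of nonnegative unit vectors. It *detects* $h$ if
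$$\langle v,h\rangle\ge\tfrac18\sqrt{p+u}\qquad\text{for some }p\text{ and some }v\in\mathcal V_p.$$

**Lemma 3.** *Let $D\ge2$ and $u\ge2$, and let $\mathcal H\subset\mathbb R^D_+$ be compact and nonempty. At least one of the following holds.*

*(i) Some probability measure $\nu$ on $\mathcal H$ has $\iint e^{\langle h,h'\rangle}d\nu(h)\,d\nu(h')\le e^{u/4}$.*

*(ii) Some dictionary with $|\mathcal V_p|\le D^p$ detects every $h\in\mathcal H$.*

*Proof.* By weak compactness, some $\nu$ minimizes the double integral. Call the minimum $\mathcal E$. Moving $\nu$ toward a point mass at $h$ cannot decrease the integral. Taking the derivative gives the usual equilibrium inequality of potential theory:
$$\int e^{\langle h,h'\rangle}d\nu(h')\ge\mathcal E\qquad\text{for every }h\in\mathcal H.$$
Let $M_p=\int h^{\otimes p}d\nu(h)$, with $M_0=1$. Expanding the exponentials gives
$$\mathcal E=\sum_{p\ge0}\frac{\|M_p\|^2}{p!}\ \le\ \sum_{p\ge0}\frac{\langle M_p,h^{\otimes p}\rangle}{p!}\qquad\text{for every }h\in\mathcal H.\tag{7}$$

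Fix $p\ge1$. For a word $I$ of length at most $p$ over $\{1,\dots,D\}$, let $\tau_I$ be the norm of the slice of $M_p$ whose indices begin with $I$. Thus $\tau_\emptyset=\|M_p\|$, and $\tau_I=(M_p)_I$ when $|I|=p$. For shorter words, $\tau_I^2=\sum_l\tau_{Il}^2$.

Let $\mathcal V_p$ consist of the vectors $(\tau_{Il}/\tau_I)_{l\le D}$ with $|I|<p$ and $\tau_I>0$. These are nonnegative unit vectors, and there are at most $1+D+\dots+D^{p-1}\le D^p$ of them.

If this dictionary detects all of $\mathcal H$, then (ii) holds. Otherwise take an undetected $h\in\mathcal H$, and put $\gamma_p=\frac18\sqrt{p+u}$. For every word with $|I|<p$,
$$\sum_l\tau_{Il}h_l\le\gamma_p\tau_I.$$
Let $h_I$ be the product of the coordinates of $h$ along $I$. It is nonnegative, so we may multiply by $h_I$ and sum over the words of length $q<p$:
$$\sum_{|I|=q+1}\tau_Ih_I\le\gamma_p\sum_{|I|=q}\tau_Ih_I.$$
Iterating gives $\langle M_p,h^{\otimes p}\rangle\le\gamma_p^{\,p}\|M_p\|$.

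Insert this in (7). By Cauchy–Schwarz, $\mathcal E\le\mathcal E^{1/2}(\sum_p\gamma_p^{2p}/p!)^{1/2}$. Using $x^p/p!\le8^pe^{x/8}$, we conclude that
$$\mathcal E\le\sum_{p\ge0}\frac{(p+u)^p}{64^p\,p!}\le e^{u/8}\sum_{p\ge0}\Big(\frac{e^{1/8}}8\Big)^p\le1.2\,e^{u/8}\le e^{u/4}.$$
So (i) holds. ∎

### D. From a Dictionary to a Learning Rule

From now on $D=nJ$, and coordinates are indexed by pairs $(i,j)$. For $N\in\mathcal N$ and $\Delta\in\mathbb R_+^n$, define
$$h(N,\Delta)_{ij}=\Delta_i\sqrt{2t_j}\;\mathbf 1\{j\le j_i(N)\}.$$
Since $N_i<2t_{j_i(N)}$,
$$\langle h(N,\Delta),h(N',\Delta')\rangle\ge\sum_i\Delta_i\Delta_i'\min(N_i,N_i').\tag{8}$$

A linear test may involve checkpoints that the agent has not received, and it need not give each agent total weight one. The next lemma repairs both defects at constant cost.

**Lemma 4.** *Suppose the vectors $a^N\in\mathbb R^D_+$, $N\in\mathcal N$, satisfy*
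$$\sum_{j\le j_i(N)}\sqrt{2t_j}\,a^N_{ij}\ge1\qquad\text{for all }i.\tag{9}$$
*Then $\Psi_u(\mathcal N)\le5\big(\mathbb E\max_N\langle a^N,G\rangle+\sqrt u\max_N\|a^N\|\big)$.*

*Proof.* For $a\in\mathbb R_+^D$, set $\alpha_{i,-1}=0$ and
$$\alpha_{ij}=\min\Big\{1,\sum_{l\le j}\sqrt{2t_l}\,a_{il}\Big\},\qquad\lambda_{ij}=\alpha_{ij}-\alpha_{i,j-1}\ge0.$$
For $a=a^N$, condition (9) gives $\alpha_{ij}=1$ whenever $j\ge j_i(N)$. We therefore obtain a weighting.

Let $U_j$ be the vector $(\mathbf 1\{s\le t_j\}/t_j)_s$, and put $U_J=0$. The observation weights of agent $i$ are
$$w(a)_{i\cdot}=\sum_j\lambda_{ij}U_j=\sum_j\alpha_{ij}(U_j-U_{j+1}).$$
We have $\langle U_j,U_l\rangle=1/t_{\max(j,l)}$ for $j,l<J$. So the vectors $U_j-U_{j+1}$ are orthogonal, with squared norms at most $1/t_j$. Young's convolution inequality now gives
$$\|w(a)-w(a')\|^2\le2\sum_{i,j}\Big(\sum_{l\le j}2^{-(j-l)/2}|a_{il}-a'_{il}|\Big)^2\le\frac{2\|a-a'\|^2}{(1-2^{-1/2})^2}\le25\|a-a'\|^2.$$
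Since $w(0)=0$, this bounds the norm term of (1). The Gaussian term follows from the Sudakov–Fernique inequality: of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. ∎

**Lemma 5.** *Let $\psi>0$. Suppose a dictionary with $|\mathcal V_p|\le D^{2p}$ detects $h(N,\Delta)$ for all $N\in\mathcal N$ and all $\Delta\in\mathbb R_+^n$ with $\sum_i\Delta_i=\psi$. Then $\Psi_u(\mathcal N)<160\,\psi\sqrt{\log(2D)}$.*

*Proof.* The vectors to be detected are bounded, so we may discard all but finitely many $\mathcal V_p$. Let $\mathcal A$ be the convex hull of the vectors $8\psi v/\sqrt{p+u}$, $v\in\mathcal V_p$.

Fix $N$. For every probability vector $q$ on $V$, detection of $h(N,\psi q)$ gives $\max_{a\in\mathcal A}\langle a,h(N,q)\rangle\ge1$. The pairing is bilinear in $(a,q)$. By the minimax theorem, a single $a^N\in\mathcal A$ works for all $q$. Taking $q$ to be a coordinate vector gives (9).

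Every $a\in\mathcal A$ satisfies $\sqrt u\,\|a\|\le8\psi$ and $\langle a,G\rangle\le8\psi Z$, where
$$Z=\max_p\max_{v\in\mathcal V_p}\langle v,G\rangle_+/\sqrt p.$$
Put $x_0=2\sqrt{\log(2D)}$. For $y\ge0$,
$$\Pr(Z>x_0+y)\le\sum_{p\ge1}D^{2p}e^{-p(x_0+y)^2/2}\le e^{-y^2/2}.$$
Hence $\mathbb EZ\le x_0+\sqrt{\pi/2}$. Lemma 4 gives $\Psi_u\le40\psi(x_0+\sqrt{\pi/2}+1)$. Finally, $\sqrt{\pi/2}+1<2\sqrt{\log4}\le x_0$. ∎

### E. Proof of the Converse Results

*Proof of Theorem 1(b).* Put
$$\psi=\frac{\Psi_u(\mathcal N)}{160\sqrt{\log(2D)}}.\tag{10}$$
By (3) and $T_0\ge u$, we have $\psi\le n/2$, so signals of mass $\psi$ exist. Apply Lemma 3 to the compact set $\mathcal H$ of their vectors $h(N,\Delta)$.

Suppose (ii) holds. Add to $\mathcal V_1$ the $n$ coordinate vectors indexed by $(i,0)$. They detect every $h(N,\Delta)$ with some $\Delta_i>1/2$, because $\sqrt{2T_0}/2\ge\frac18\sqrt{1+u}$. The enlarged dictionary satisfies the hypothesis of Lemma 5, which contradicts (10).

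So (i) holds. A vector in $\mathcal H$ determines $\Delta$, and we attach to it the first compatible view. This lifts $\nu$ to a distribution on signals of mass $\psi$. By (8), that distribution satisfies (4). Lemma 2 gives $\mathcal R(\mathcal S)\ge B\psi/4$. ∎

*Proof of Theorem 2.* Keep $\psi$ as in (10). Let $\mathcal K_j$ be the set of signals of mass $\psi/J$ in which $\Delta_i>0$ only if $j_i(N)=j$. Apply Lemma 3 to the image under $h$ of each nonempty $\mathcal K_j$.

Suppose (ii) holds every time. Merge these dictionaries and add the same $n$ coordinate vectors. The sizes are at most $JD^p+n\le D^{2p}$. Every signal of mass $\psi$ dominates entrywise a member of some $\mathcal K_j$ with the same view. Dictionary vectors are nonnegative, so that signal is detected. Lemma 5 again contradicts (10).

Hence, for some $j$, a distribution $\nu$ on $\mathcal K_j$ has
$$\mathbb E\exp\big(2t_j\langle\Delta,\Delta'\rangle\big)\le e^{u/4}.$$

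Repeat the proof of Lemma 2 with mass $\psi/J$ and the following schedules. All agents wake during the first $t=\min(2t_j,k)$ steps. Afterwards, agents with $\Delta_i>0$ wake every $L_u$ steps, and the others wake at every step. The final counts dominate $N$.

Define $\Lambda$ and $\bar\Lambda$ from the first $t$ observations of each agent. The bound on $\mathbb E_0\bar\Lambda^2$ is unchanged. The null scheduler draws its triple at the end of step $t$, so it uses only past observations.

In (5), $\bar\Lambda$ is now multiplied by the likelihood ratio $\Lambda^+$ of the later observations. Conditionally on the first $t$ steps and the triple, the second moment of $\Lambda^+$ under $Q_0$ is at most
$$\exp\big(\|\Delta\|^2k/L_u\big)\le\exp\big(\psi^2k/L_u\big)\le2,$$
by (3), (10) and the condition on $L_u$. The right side of (6) at most doubles, to $3/4<49/64$. So no rule has accuracy below $B\psi/(4J)$. ∎

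*Proof of Proposition 1.* Rescale log-likelihood ratios so that $B=1$. For a large integer $f$, let $q=f\lceil\log f\rceil$ and $n=fq$. Take $T_0\ge u$ and $T_1=2^{J-1}T_0$, with $n\le2^{J-1}<2n$. The views have at most $f$ entries equal to $T_0$ and all others equal to $T_1$.

We first bound $\Psi_u$ from below. Split the agents into $f$ groups of size $q$. Let $S$ contain the maximizer of $Z_i=T_0^{-1/2}\sum_{s\le T_0}G_{is}$ in each group. Let $e_q\asymp\sqrt{\log q}$ be the expected maximum of $q$ independent standard Gaussians. By symmetry, $\mathbb E[Z_i\mid S]$ equals $e_q$ on $S$ and $-e_q/(q-1)$ off $S$.

Evaluate any weighting at the view whose slow set is $S$. Agents in $S$ put all their weight on $s\le T_0$. The others together put at most $\sqrt{nT_0}\,\sigma$ there. Thus
$$W\ge\frac{fe_q}{\sqrt{T_0}}-\frac{e_q\sqrt n}{q-1}\,\sigma.$$
Here $fe_q\asymp\sqrt n$, and the coefficient of $\sigma$ is bounded. With (3), this gives $\Psi_u\asymp\sqrt{n/T_0}$.

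We now construct a nonlinear rule. Let $\bar Y_{ij}$ be the mean of the first $t_j$ log-likelihood ratios of agent $i$. For $j\ge1$, the difference $\bar Y_{ij}-\bar Y_{i,j-1}$ is symmetric, as one sees by swapping the two halves of the sample. By Hoeffding's inequality, its absolute value exceeds $y/\sqrt{t_j}$ with probability at most $2e^{-y^2/2}$.

Write this difference as $C_{ij}+E_{ij}$, where $C_{ij}$ is its truncation to $[-x/\sqrt{t_j},x/\sqrt{t_j}]$ and $x^2=2\log\log n$. Then $\mathbb EE_{ij}=0$ and $\mathbb EE_{ij}^2\le4/(t_j\log n)$. The statistic
$$\sum_i\Big(\bar Y_{i0}+\sum_{1\le j\le j_i(N)}C_{ij}\Big)$$
differs from $\sum_i\bar Y_{i,J-1}$ by at most $\sum_{j\ge1}\big(|\sum_iE_{ij}|+fx/\sqrt{t_j}\big)$.

This bound does not depend on the view, and its mean is $O(\sqrt{n\log\log n/(T_0\log n)})$. The sum $\sum_i\bar Y_{i,J-1}$ is an unbiased estimate of the difference between the two values of $F$, with variance at most $1/T_0$. By Markov's inequality, deciding by the sign of the statistic achieves the claimed accuracy. ∎

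## IV. Link Failures on Given Topologies

We now evaluate the optimal accuracy for a concrete failure model. Take a connected simple undirected graph on $V$ and one deciding agent $o$. Every agent first delivers $T_0$ observations to $o$. Then up to $f$ links fail until the decision is made. Agents still connected to $o$ deliver $T_1$ observations in total, and the others deliver nothing more.

Write $\partial K$ for the set of links leaving $K\subseteq V$. Define
$$\Xi(f)=\max r\sqrt s,$$
where the maximum is over positive integers $r,s$ such that $V\setminus\{o\}$ contains $r^2$ disjoint sets $K$ with $|K|\ge s$ and $|\partial K|\le f/r$. Put $\Xi(f)=0$ if there is no such pair. Any $r$ of these $r^2$ sets can be cut off together.

**Theorem 3.** *There is an absolute constant $C$ such that, on every such graph,*
$$\frac B{16}\Big(\frac{\Xi(f)}{\sqrt{T_0}}+\sqrt{\frac n{T_1}}\Big)\le\mathcal R(\mathcal S)\le CB\sqrt u\,\Big(\log^{5/2}n\;\frac{\Xi(Cf\log^3n)}{\sqrt{T_0}}+\sqrt{\frac n{T_1}}\Big).$$

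*Proof.* For the lower bound, arrange the $r^2$ sets in $r$ groups of $r$, and mark $s$ nodes in each set. Choose one set uniformly from each group, independently, and cut the boundaries of the chosen sets. Put $\Delta_i=1/(2\sqrt{sT_0})$ on their marked nodes and $\Delta_i=0$ elsewhere. The mass is $r\sqrt s/(2\sqrt{T_0})$.

The exponent in (4) is one quarter of a $\mathrm{Binomial}(r,1/r)$ variable. So the expectation is at most $\exp(e^{1/4}-1)\le e^{u/4}$. The fixed signal with no failures and $\Delta_i=1/(2\sqrt{nT_1})$ also satisfies (4). Apply Lemma 2 to both and average the two bounds.

For the upper bound, we use Räcke's decomposition theorem [21], in the form of [22]. It provides a tree with leaf set $V$, in which an edge that separates the leaves $K$ from the rest has capacity $|\partial K|$. Every multicommodity flow between leaves that is feasible in the tree can be routed in the graph with congestion $\kappa=O(\log^3n)$.

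Call $K$ a *cluster* if it is the leaf set on the side of a tree edge away from $o$. Any two clusters are nested or disjoint, so there are at most $2n$ of them. A cut-off set $S$ has $|\partial S|\le f$. Hence the maximum flow from $S$ to $V\setminus S$ in the tree is at most $\kappa f$. By the max-flow min-cut theorem, $S$ is covered by clusters whose boundary sizes sum to at most $\kappa f$. Fix such a cover for each $S$.

Give a cluster the *type* $(s,b)$ if $s\le|K|<2s$ and $b\le|\partial K|<2b$, where $s$ and $b$ are powers of two. There are $O(\log^2n)$ types. Fix a type that occurs in some cover. Each cover uses at most $R=\lfloor\kappa f/b\rfloor$ clusters of this type.

Let $M$ be the number of inclusion-maximal clusters of this type, and put $r=\min(R,\lfloor\sqrt M\rfloor)$. The maximal clusters are disjoint, and their boundary sizes are below $2b\le2\kappa f/r$. Therefore $r\sqrt s\le\Xi(2\kappa f)$. Associate a vector with $S$ and this type as follows.

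- If $r=R$, take the sum of the indicators of the clusters of this type in the cover of $S$. Its norm is at most $r\sqrt{2s}$. The expected maximum over $S$ of its inner product with $G$ is $O(r\sqrt{s\log n})$.
- If $r<R$, take the indicator of the union of all clusters of this type. Its norm is at most $\sqrt{2sM}\le2r\sqrt{2s}$. It does not depend on $S$, so it adds nothing to the expected maximum.

Let $z^S$ be the sum of these vectors over the types. Then $z^S\ge\mathbf 1_S$. Its norm and the expected maximum of $\langle z^S,G\rangle$ are both $O(\log^{5/2}n\;\Xi(2\kappa f))$. The vectors
$$a^S_{ij}=\frac{z^S_i\,\mathbf 1\{j=0\}}{\sqrt{2T_0}}+\frac{\mathbf 1\{j=J-1\}}{\sqrt{2t_{J-1}}}$$
satisfy (9). The second summand does not depend on $S$ and has norm at most $\sqrt{n/T_1}$. Lemma 4 and Theorem 1(a) finish the proof. ∎

The scheduler in this lower bound needs no foresight. It chooses the failures from the first $T_0$ observations of each agent, which have already been delivered.

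**Grids.** Fix $d\ge2$. Take a cubic box in $\mathbb Z^d$ and link $o$ to each of its surface nodes. By the lattice isoperimetric inequality, a subset of the box with $b$ boundary links has $O(b^{d/(d-1)})$ nodes, and hence $O(b^2)$ nodes. So $r\sqrt s=O(f)$ in the definition of $\Xi$, and disjointness gives $r\sqrt s\le\sqrt n$. Singletons match these bounds, so $\Xi(f)\asymp\min(f,\sqrt n)$ for $f\ge2d$.

Let $2d\le f\le\sqrt n$, $T_0\ge u$ and $T_1\ge nT_0$. The largest number of agents that can be cut off is $\bar s\asymp f^{d/(d-1)}$. Up to factors depending on $d$ and powers of $u$ and $\log n$, Theorem 3 gives the optimal accuracy
$$\frac{B\,\bar s^{\,1-1/d}}{\sqrt{T_0}}.$$

If failures are independent of the data, one can condition on the view and apply Theorem 1 to it alone. Up to the same kind of factors, the accuracy is then $B\,\bar s^{\,1/2}/\sqrt{T_0}$ on any graph. Dependence on the data thus costs only logarithms in the plane, and a power of $\bar s$ in every higher dimension. The comparison between a boundary and the square root of a volume is the same as in the Imry–Ma argument for random fields [23].

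## V. Conclusions

For every model of asynchrony, delay and loss, the convex program (1) gives the best accuracy of cooperative learning within a factor of order $\sqrt{\log(nJ)}$, and geometric pooling of rolled-back likelihoods attains it. When failures can depend on the observations, the amount of missing data no longer determines the accuracy. The family of sets of agents that can fall behind also matters, and through it the topology.

Several questions remain. We do not determine $\mathcal R(\mathcal S)$ within a constant, and Proposition 1 shows that doing so requires a quantity other than (1). Algorithm 1 uses identifiers and tables of up to $nJ$ likelihood vectors, and (1) has one block of variables per view, so compact implementations are of interest. Finally, a scheduler without foresight and with a small sleep bound $L_u$ can be weaker than those in Theorems 1 and 2. Our upper bound applies to it, but we do not prove a matching converse.
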